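\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Dynamic Regret Bound for Randomized Online Service Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the dynamic regret bound of Fan, Hou and Mai for their service caching algorithm ROSC. We compare the gradient iterates directly with the schedule that always caches the most requested services, so that the analysis reduces to one telescoping sum and one counting argument. The bound is obtained with its original constants for all instantiating costs, provided that the gradient step treats any cost below half of the largest as equal to that half. This leaves ROSC unchanged when the costs lie within a factor of two. Some such provision is necessary: we show that the published inequality is false for unmodified ROSC with widely different costs. Its sublinear-regret conclusion holds without any modification.
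\end{abstract}

\section{Introduction}

An edge server can host only a few services. It pays for every request that it forwards to a data center and for every service that it installs. Since demand drifts, a natural benchmark for its caching policy is the best time-varying schedule in hindsight. The excess cost over this benchmark is the \emph{dynamic regret}.

Fan, Hou and Mai \cite{FHM} proposed the algorithm ROSC for this problem. It runs projected gradient descent on an auxiliary cost over a prediction window, and then rounds the fractional result. Their main theorem \cite[Theorem~1]{FHM} bounds its regret in terms of how often the set of most requested services changes. The proof has four parts: a convergence theorem for smooth convex minimization, an estimate of the distance to the auxiliary optimum, a comparison of that optimum with the integer optimum, and a rounding theorem from \cite{FHMB}.

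In this paper, we show that neither optimum needs to be studied. Let $\Theta$ be the schedule that caches the most requested services in each slot. No schedule has a smaller forwarding cost. Moreover, ROSC starts from $\Theta$ delayed by one slot, so its squared distance from $\Theta$ is initially just the path length. It suffices to follow this distance through the iterations.

Our contributions are as follows. First, we prove the regret bound in Section~\ref{sec:regret} without using any external theorem. The argument does not need the auxiliary cost to be convex or differentiable. This matters because the cost defined in \cite{FHM} is in general neither, so the convergence theorem invoked there does not apply.

Second, we correct the scope of the statement. The rounding theorem of \cite{FHMB} assumes equal instantiating costs, whereas \cite{FHM} applies it to unequal ones. We show that \emph{the published inequality is false for ROSC with arbitrary costs}. We prove it for ROSC itself when the costs are within a factor of two, and for arbitrary costs after raising the small weights in the gradient step. We also prove the sublinear-regret conclusion for unmodified ROSC with arbitrary costs.

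Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:regret} contains the whole proof. Section~\ref{sec:example} gives the counterexample, on which the proof does not depend, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The model, the algorithm and the bound are due to Fan \textit{et al.} \cite{FHM}, and we know of no other proof of the bound. They already use $\Theta$ as a feasible point when locating the auxiliary optimum, whereas we use it as the only comparator. Li \textit{et al.} \cite{LQL} introduced receding horizon gradient descent and observed that it simulates offline gradient descent. Lemma~\ref{lem:offline} is their observation.

Combining monotone descent with a telescoping squared distance is the textbook analysis of the proximal gradient method; see Beck \cite[Ch.~10]{Beck}. We adapt it to a nonconvex cost by using the fact that the derivative of the instantiating penalty is nonnegative and jumps only downward.

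For rounding, Blum \textit{et al.} \cite{BBK} turn fractional paging into randomized paging at a factor of two. Fan \textit{et al.} \cite{FHMB} give the sample path procedure used by ROSC, with a factor of three. Lemma~\ref{lem:round} is the same kind of count, with the costs kept explicit. Unequal costs are known to require more care, and Bansal \textit{et al.} \cite{BBN} design a weight-aware rounding for this reason. Our counterexample shows that the difficulty occurs on trajectories that ROSC actually produces.

\section{System Model}
\label{sec:model}

There are $N$ services, $T$ time slots, and room for $M$ services, where $1\le M<N$. In slot $t$, service $n$ receives $\lambda_{n,t}\in\{0,1,2,\dots\}$ requests, and the $M+1$ largest of these counts are distinct. The server chooses $X_t\in\{0,1\}^N$ with at most $M$ ones, starting from $X_0=0$, and pays
\[
\sum_{n=1}^N\big(\alpha\lambda_{n,t}(1-x_{n,t})+\beta_n|x_{n,t}-x_{n,t-1}|_+\big).
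\]
Here $|x|_+:=\max\{x,0\}$, $\alpha>0$ is the forwarding cost, and $\beta_n\ge0$ is the instantiating cost of service $n$. Let $\beta^*:=\max_n\beta_n>0$. When choosing $X_t$, the server knows the request vectors $\Lambda_1,\dots,\Lambda_{t+W-1}$. The regret $Reg(\xi)$ of an algorithm $\xi$ is its expected total cost minus the least total cost of any schedule.

Let $\Theta_t=[\theta_{n,t}]$ be the indicator vector of the $M$ most requested services in slot $t$, with $\Theta_0=0$. The server knows a bound $H_T$ on the \emph{path length}:
\[
\sum_{t=1}^T\|\Theta_t-\Theta_{t-1}\|_1\le H_T.
\]
A symbol without a time index, such as $\Theta$ or $\Lambda$, denotes the whole $N\times T$ array. Inner products and unmarked norms are Euclidean.

\section{Randomized Online Service Caching Algorithm}
\label{sec:alg}

The algorithm has parameters $\gamma,\eta>0$ and a positive integer $K$. We also display the weights $b_n\in[0,\beta^*]$ used in its gradient step, and consider two choices:
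\[
\text{ROSC: } b_n=\beta_n,\qquad
\text{ROSC}^+\text{: } b_n=\max\{\beta_n,\beta^*/2\}.
\]
The first is the algorithm of \cite{FHM}. Both are charged the true costs $\beta_n$.

\subsection{Caching Probability Update}

The auxiliary cost charges $h_n(d)$ for changing the caching probability of service $n$ by $d$, and the algorithm uses $g_n$ as its derivative:
\[
\big(h_n(d),\,g_n(d)\big):=
\begin{cases}
(0,\ 0), & d<0,\\
(3b_nd^2/\gamma,\ 6b_nd/\gamma), & 0\le d\le\gamma,\\
(3b_nd,\ 3b_n), & d>\gamma.
\end{cases}
\]
Note that $h_n(d)=\int_0^dg_n$. We write $g$ for the map that applies $g_n$ to the entries belonging to service $n$. Let $\Pi$ be the projection onto $\mathbb D:=\{p\in[0,1]^N:\sum_np_n\le M\}$, applied slot by slot to arrays.

At each time $s=1-W,\dots,T$, the algorithm sets $P_{s+W}\leftarrow\Theta_{s+W-1}$ if $s+W\le T$. Then, for $t$ from $\min\{s+W-1,T\}$ down to $\max\{s,1\}$, it saves $\bar P_t\leftarrow P_t$ and updates
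\begin{align*}
P_t\leftarrow\Pi\big(P_t+\eta\alpha\Lambda_t&-\eta g(P_t-\bar P_{t-1})\\
&+\eta g(P_{t+1}-P_t)\big).
\end{align*}
Here $\bar P_0=0$, and the last term is omitted when $t=T$. From now on $P=[p_{n,t}]$ denotes the final values, with $P_0=0$.

\subsection{Sample Path Update}

The algorithm maintains $K$ initially empty caches, called sample paths, and follows one of them, chosen uniformly and independently at the start. In slot $t$ it quantizes $P_t$ to a vector $P^Q_t\in\mathbb D$ of multiples of $1/K$, moving each entry by less than $1/K$ (for example, by rounding down). It then performs two phases, in which all random choices are uniform.
\begin{enumerate}
\item Each service $n$ is inserted into, or deleted from, $K|p^Q_{n,t}-p^Q_{n,t-1}|$ random eligible paths, so that exactly $Kp^Q_{n,t}$ paths hold it.
\item While some path holds more than $M$ services, it hands a random service to a path that holds fewer than $M$, choosing among the services that the recipient lacks.
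\end{enumerate}
A recipient exists because the paths hold at most $KM$ services in total.

\section{Expected Dynamic Regret}
\label{sec:regret}

Inequality~\eqref{eq:main} below is the bound of \cite[Theorem~1]{FHM}.

\begin{theorem}
\label{thm:main}
Let $W\ge1$, $\gamma=\sqrt{H_T/T}$ and $\eta=\gamma/(12\beta^*)$, and suppose that $\sum_n\lambda_{n,t}\le U$ for all $t$.

(a) For arbitrary costs, the regret of ROSC$^+$ is at most
\begin{align}
&\Big(\frac{6\sqrt{2M}\beta^*(\alpha+3\beta^*)}{\alpha W}+3\beta^*N\Big)\sqrt{H_TT}\nonumber\\
&\qquad+\frac{(\alpha U+6\beta^*N)T}{K}+2\beta^*H_T.\label{eq:main}
\end{align}
If $\beta_n\ge\beta^*/2$ for all $n$, this algorithm is ROSC.

(b) For arbitrary costs, both algorithms have regret $O(H_T+\sqrt{H_TT}/W+T/K)$, with a constant depending only on $\alpha,\beta^*,N,U$. In particular, the regret is $o(T)$ if $H_T=o(T)$ and $K\ge\sqrt T$.
\end{theorem}

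The proof has two steps. We first bound the auxiliary cost of $P$, and then account for the rounding. Throughout, let
\[
R:=\sqrt{H_TT}=\gamma T,\qquad
A:=\sum_{n,t}|\theta_{n,t}-\theta_{n,t-1}|_+\le H_T.
\]

\subsection{Bounding the Auxiliary Cost}

Define the difference operator by $(DQ)_t:=Q_t-Q_{t-1}$, with $Q_0=0$. Then $\|D\|\le2$ and $(D^\top G)_t=G_t-G_{t+1}$, with $G_{T+1}=0$. For $Q\in\mathbb D^T$, put
\[
f(Q):=\alpha\ip{\Lambda}{\Theta-Q},\qquad
S(Q):=\sum_{n,t}h_n\big((DQ)_{n,t}\big).
\]
Both are nonnegative, and $J:=f+S$ is the auxiliary cost of \cite{FHM} up to an additive constant. Starting from $Q^0_t:=\Theta_{t-1}$, define
\begin{gather*}
G^w:=g(DQ^w),\qquad Z^w:=Q^w-\eta D^\top G^w,\\
Q^{w+1}:=\Pi(Z^w+\eta\alpha\Lambda).
\end{gather*}

\begin{lemma}
\label{lem:offline}
$P=Q^W$.
\end{lemma}
\begin{IEEEproof}
The $w$-th update of $P_t$ occurs at time $t-W+w$. At that moment, $P_t$, $P_{t+1}$ and the saved copy $\bar P_{t-1}$ each reflect exactly $w-1$ updates. By induction on $w$, the update produces $Q^w_t$.
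\end{IEEEproof}

\begin{lemma}
\label{lem:frac}
$J(P)\le8\beta^*(A+R/W)$. If $\gamma\ge1$, the constant $8$ can be replaced by $6$.
\end{lemma}
\begin{IEEEproof}
We use two scalar inequalities:
\begin{gather}
h_n(e)\le h_n(d)+g_n(d)(e-d)+\frac{(e-d)^2}{4\eta},\label{eq:s1}\\
g_n(d)\big(d-\eta g_n(d)\big)\ge\tfrac34h_n(d).\label{eq:s2}
\end{gather}
The first follows by integration, since $g_n(d)-d/(2\eta)$ is nonincreasing. The second is trivial for $d<0$. For $0\le d\le\gamma$ we have $\eta g_n(d)\le d/2$ and $dg_n(d)=2h_n(d)$, so it holds even without the factor $\frac34$. For $d>\gamma$ we have $\eta g_n(d)\le d/4$ and $dg_n(d)=h_n(d)$.

We also use the defining property of the projection: for every $Y\in\mathbb D^T$,
\begin{equation}
\eta\big(f(Q^{w+1})-f(Y)\big)\le\ip{Z^w-Q^{w+1}}{Q^{w+1}-Y}.\label{eq:proj}
\end{equation}

First take $Y=Q^w$, and let $\Delta:=Q^{w+1}-Q^w$. By \eqref{eq:proj} and \eqref{eq:s1}, respectively,
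\begin{align*}
\eta\big(f(Q^{w+1})-f(Q^w)\big)&\le-\eta\ip{G^w}{D\Delta}-\|\Delta\|^2,\\
\eta\big(S(Q^{w+1})-S(Q^w)\big)&\le\eta\ip{G^w}{D\Delta}+\tfrac14\|D\Delta\|^2.
\end{align*}
Adding these and using $\|D\|\le2$ shows that $J(Q^w)$ is nonincreasing in $w$.

Next take $Y=\Theta$. Since $2\ip uv\le\|u+v\|^2$,
\begin{equation}
\|Q^{w+1}-\Theta\|^2\le\|Z^w-\Theta\|^2-2\eta f(Q^{w+1}).\label{eq:half1}
\end{equation}
The entries of $G^w$ are nonnegative, so $\|D^\top G^w\|^2\le2\|G^w\|^2$. Expanding the square and applying \eqref{eq:s2} therefore gives
\begin{align}
\|Z^w-\Theta\|^2\le{}&\|Q^w-\Theta\|^2-2\eta\cdot\tfrac34S(Q^w)\nonumber\\
&+2\eta\ip{G^w}{D\Theta}.\label{eq:half2}
\end{align}
Here $\ip{G^w}{D\Theta}\le6\beta^*A$, because $0\le g_n\le6\beta^*$. For $w=0$ this inner product is at most $0$, because $G^0_{n,t}>0$ forces $\theta_{n,t-1}=1$. Also $\|Q^0-\Theta\|^2=\|D\Theta\|^2\le H_T$.

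Sum \eqref{eq:half1} over $0\le w<W$ and \eqref{eq:half2} over $0\le w\le W$. The distances telescope, and monotonicity yields
\[
\tfrac34WJ(Q^W)\le\tfrac34\sum_{w=1}^WJ(Q^w)\le\frac{H_T}{2\eta}+6\beta^*AW.
\]
Since $H_T/(2\eta)=6\beta^*R$, the bound follows from Lemma~\ref{lem:offline}. If $\gamma\ge1$, no increment exceeds $\gamma$, and the factor $\frac34$ can be dropped throughout.
\end{IEEEproof}

\subsection{Bounding the Regret}

\begin{lemma}
\label{lem:round}
With $E_K:=(\alpha U+4\beta^*N)T/K$, the regret of either algorithm is at most
\[
f(P)+\sum_{n,t}(\beta_n+\beta^*)\,|p_{n,t}-p_{n,t-1}|_++E_K.
\]
\end{lemma}
\begin{IEEEproof}
Every schedule pays at least the forwarding cost of $\Theta$. Since $E[X_t]=P^Q_t$, the algorithm's expected forwarding cost exceeds this by $f(P^Q)\le f(P)+\alpha UT/K$.

In slot $t$, phase~1 inserts service $n$ into $u_n:=K|p^Q_{n,t}-p^Q_{n,t-1}|_+$ paths. The total excess of the paths over their capacity is then at most $\sum_nu_n$. Each move in phase~2 lowers this excess by one and costs at most $\beta^*$. Hence the average path pays at most $\sum_n(\beta_n+\beta^*)u_n/K$. Finally, $u_n/K\le|p_{n,t}-p_{n,t-1}|_++2/K$.
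\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) For ROSC$^+$ we have $\beta_n+\beta^*\le3b_n$. Also $3b_n|d|_+\le h_n(d)+\frac34\beta^*\gamma$, because $d-d^2/\gamma\le\gamma/4$. Lemmas~\ref{lem:round} and~\ref{lem:frac} thus give
\begin{align*}
Reg(\text{ROSC}^+)&\le J(P)+\tfrac34\beta^*NR+E_K\\
&\le8\beta^*A+\frac{8\beta^*R}{W}+\tfrac34\beta^*NR+E_K.
\end{align*}
As $8<6\sqrt2$, this implies \eqref{eq:main} once $8A\le2H_T+\frac94NR$.

To check this, write $A=M+a$, where $a\le MT$ counts the entries into the top $M$ after slot~1. Each is matched by an exit, so $M+2a\le H_T$ and $8A-2H_T\le6M+4a$. Since $N^2\ge(M+1)^2\ge4M$, for $T\ge2$ we have
\[
(6M+4a)^2\le18M^2T+40MaT\le20MH_TT\le\big(\tfrac94NR\big)^2.
\]
If $T=1$, then $A=M\le H_T$ and $\gamma\ge1$. Lemma~\ref{lem:frac} then has the constant $6$, and $6M\le2H_T+2NR$ suffices.

(b) As in \cite{FHM}, we use the gap between request counts. Let $m\ge1$ be the $M$-th largest count in slot $t$. The counts outside the top $M$ are at most $m-1$, and $\ip{\mathbf1}{\Theta_t-P_t}\ge0$. Hence
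\[
\ip{\Lambda_t}{\Theta_t-P_t}\ge\ip{\Lambda_t-(m-\tfrac12)\mathbf1}{\Theta_t-P_t}\ge\tfrac12\|\Theta_t-P_t\|_1.
\]
By subadditivity of $|\cdot|_+$,
\[
\sum_{n,t}|p_{n,t}-p_{n,t-1}|_+\le A+\|P-\Theta\|_1\le A+\frac{2f(P)}{\alpha}.
\]
Lemma~\ref{lem:round} now bounds the regret by $(1+4\beta^*/\alpha)f(P)+2\beta^*A+E_K$. Apply Lemma~\ref{lem:frac}, using $f\le J$ and $A\le H_T$.
\end{IEEEproof}

The raised weights enter only through the inequality $\beta_n+\beta^*\le3b_n$. The analysis in \cite{FHM} takes the expected instantiating cost to be at most $3\sum_{n,t}\beta_n|p^Q_{n,t}-p^Q_{n,t-1}|_+$. For any rounding with that property and marginals $P^Q$, the proof of (a) gives \eqref{eq:main} with $b_n=\beta_n$ for arbitrary costs. The rounding in ROSC does not have that property, as the next section shows.

\section{A Counterexample for Widely Different Costs}
\label{sec:example}

\begin{theorem}
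\label{thm:example}
There is an instance with $N=3$, $M=1$, positive costs and $W\le T$ that satisfies the hypotheses of Theorem~\ref{thm:main}, for which $Reg(\text{ROSC})>T/25$ while \eqref{eq:main} is less than $T/50$.
\end{theorem}

The idea is to keep an expensive service fractionally cached while two cheap services alternate. Phase~2 then keeps moving the expensive service between paths.

\begin{IEEEproof}
Let $L=10^6$, $V=8L(L+1)$, $\beta_1=1$ and $\beta_2=\beta_3=\varepsilon\in(0,1)$. Divide time into blocks of $L+1$ slots. In slot $j\le L$ of a block, the requests are $(V+1,V,0)$ for odd $j$ and $(V+1,0,V)$ for even $j$. In the last slot they are $(0,V,1)$. We may take $U=2V+1$ and $H_T=4T/L$, so that $\gamma=1/500$. Set $\alpha=6/(\gamma L(L+1))$, which makes $\eta\alpha V=4$.

\emph{The iterates.} The entries of $Z^w$ lie in $[-\frac12,\frac32]$. So, before projection, a service with at least $V$ requests has value at least $\frac72$, and one with at most one request has value at most $\frac52$. For $M=1$, the projection subtracts a common threshold and truncates at zero. It therefore removes the latter services and returns total mass one.

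Thus, for $w\ge1$, the last slot of each block holds $(0,1,0)$. Slot $j\le L$ holds some mass $x^w_j$ of service~1 and mass $1-x^w_j$ of the requested cheap service. Within each block,
\[
x^{w+1}=\Pi_{[0,1]^L}\Big(x^w-\frac\eta2\big(D^\top g_1(Dx^w)-\alpha\mathbf1\big)+\zeta^w\Big),
\]
where $D$ now acts on $\mathbb R^L$, and the gradients of the cheap services contribute $\|\zeta^w\|_\infty\le\varepsilon$.

Without $\zeta^w$, this map fixes the point $x^*$ with increments
\[
d^*_j=\frac{L+1-j}{L(L+1)}\in(0,\gamma/4],
\]
because $g_1(d^*_j)=\alpha(L+1-j)$. Note that $x^*_j\in[\frac14,\frac12]$ for $j\ge L/2$. Checking the three pieces of $g_1$ shows that the secant slope of $\eta g_1$ between $d^*_j$ and any other $d\in[-1,1]$ lies in $[c,\frac12]$, where $c=1/(4L(L+1))$. Before adding $\zeta^w$ and projecting, the error $x^w-x^*$ is therefore multiplied by $I-\frac12D^\top CD$, with $C$ diagonal and entries in $[c,\frac12]$. Since $D$ is invertible and $\|D\|\le2$, this matrix has norm at most some $\kappa<1$ depending only on $L$. Hence
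\[
\|x^{w+1}-x^*\|\le\kappa\|x^w-x^*\|+\varepsilon\sqrt L.
\]
Take $\varepsilon$ small and $W,K$ large, independently of $T$. Then the quantized probability of service~1 increases over slots $1,\dots,L$ of each block. Moreover, since $x^*_j(1-x^*_j)\ge\frac3{16}$, the two nonzero quantized probabilities have product at least $\frac16$ in each slot with $L/2<j\le L$.

\emph{The rounding.} In such a slot, the requested cheap service starts on no path. Phase~1 puts it on a uniformly random set of paths, independently of service~1. So at least $K/6$ paths hold both services in expectation. Each of them hands one service to an empty path, and this is service~1 with probability $\frac12$. The recipient did not hold service~1 in the previous slot, since phase~1 deleted it from no path. The expected instantiating cost is thus at least $\frac1{12}$ per such slot, or $L/24$ per block.

The schedule $\Theta$ has the least forwarding cost and pays at most $2$ per block for instantiation. Therefore
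\[
Reg(\text{ROSC})\ge\Big(\frac L{24}-2\Big)\frac T{L+1}>\frac T{25}.
\]
On the other hand, \eqref{eq:main} divided by $T$ does not depend on $T$, and tends to $9\gamma+8/L<1/50$ as $W,K\to\infty$. Fix large $W$ and $K$, and let $T\ge W$ be any multiple of $L+1$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The regret bound of Fan, Hou and Mai follows from tracking the squared distance between the gradient iterates and the schedule of most requested services. The argument uses neither convexity nor any description of an optimal schedule. It gives the published inequality for ROSC when the instantiating costs are within a factor of two, and for all costs once the gradient weights are raised to at least $\beta^*/2$. For unmodified ROSC with arbitrary costs the inequality can fail, but the regret remains sublinear whenever the path length is sublinear and $K\ge\sqrt T$.

\end{document}
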